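# Dimension-Free Data Acquisition for Model Confidence: Two Square-Root Laws

Claude

*Autonomous unpublished manuscript*

A model owner who can afford only a few new training samples would like to buy those that raise the model's confidence the most. Li, Yu, and Koudas formalized this task for the measure $(A-\Gamma)/2$. Here $A$ sums the distances from the evaluation samples to their nearest training samples with a different label, and $\Gamma$ does the same for equal labels. They showed that the task is NP-hard and gave algorithms for two special cases. We determine how closely efficient algorithms can approach the optimum when the dimension is unrestricted, assuming that labels are known and stay fixed during selection.

For any fixed number of labels and in every metric space, a randomized polynomial-time algorithm respects the budget and loses $O(\sqrt{A^*\Gamma^*}+\Gamma^*)$ confidence in expectation, where $A^*$ and $\Gamma^*$ belong to an optimal acquisition. Its approximation ratio for the final confidence therefore tends to one as $A^*/\Gamma^*$ grows. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the square-root term is necessary, already for two labels in high-dimensional Euclidean space. When the number $C$ of labels is part of the input, a polynomial-time algorithm retains an $\Omega(1/(\sqrt C\log C))$ fraction of $A$ while multiplying $\Gamma$ by a constant, both in expectation. Under the same complexity assumption, the exponent $1/2$ is optimal even on the real line.

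CCS Concepts: • **Computing methodologies** → **Machine learning**; • **Theory of computation** → **Facility location and clustering**.

Additional Key Words and Phrases: data acquisition, model confidence, LP rounding, hardness of approximation

## 1 INTRODUCTION

Training data is often bought or annotated under a budget, so the choice of samples matters. Li, Yu, and Koudas [15] proposed to make this choice with model confidence as the goal. In the measure they adopt [7], a prediction is confident when the input is close to a training sample with the predicted label and far from all training samples with other labels.

Summed over an evaluation set, this measure is $(A-\Gamma)/2$. We call the total other-label distance $A$ the *separation*, and the total same-label distance $\Gamma$ the *covering cost*. A purchase can reduce both, since it helps nearby samples of its own label and harms nearby samples of every other label.

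Li et al. prove that the best purchase is NP-hard to find. They give procedures for instances satisfying an independence or a dominance condition, and state a factor $B/|\mathcal E|$ for restricting these procedures to the nearest neighbors of the evaluation set $\mathcal E$, where $B$ is the budget. On general instances their methods are heuristics. This leaves open how much of the attainable confidence an efficient algorithm can guarantee. Most of their datasets have hundreds of features, so we seek an answer that does not depend on the dimension.

The difficulty is that distances must be controlled from both sides. Minimizing $\Gamma$ alone is a form of $k$-median, and algorithms for $k$-median freely move a center by an amount comparable to the covering cost of its clients. Such a move may put the center on top of many samples with another label. Moreover, a single badly placed purchase destroys the separation of a sample, so the choices for different labels have to be coordinated.

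We address both issues by rounding a linear relaxation in two ways. *Anchor rounding* draws purchases for a sparse set of anchors. The anchors whose choices interact strongly can be arranged in a forest of depth at most the number of labels, whatever the dimension, and can therefore be sampled jointly. This preserves each separation except for a part that the relaxation achieves with small probability. *Quantile rounding* recovers a fixed fraction of that part. Running it somewhat more often than the relaxation suggests makes up the whole deficit.

Throughout, labels are known and fixed, and the budget is never exceeded. The algorithms work in every metric space, and the lower bounds assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. With $C$ denoting the number of labels, the contributions are as follows.

- For fixed $C$, we retain a $1-\varepsilon$ fraction of the separation of any feasible acquisition at $O(1/\varepsilon)$ times its covering cost, in expectation and in polynomial time (Theorem 6.3). The expected loss against the optimum is then $O(\sqrt{A^*\Gamma^*}+\Gamma^*)$ (Theorem 6.4).
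- A loss of order $\sqrt{A^*\Gamma^*}$ is unavoidable for two labels in Euclidean space of unrestricted dimension, at every large scale of the ratio $A^*/\Gamma^*$ (Theorem 3.1).
- For unbounded $C$, the fraction of the separation that can be retained in polynomial time at a constant multiple of the covering cost is $C^{-1/2}$, up to factors $C^{o(1)}$ (Theorems 3.2 and 5.5).
- For unbounded $C$, a deterministic algorithm based on minimum cuts loses $O(\sqrt{\Delta|\mathcal E|\Gamma^*})$, where $\Delta$ is the diameter of the data. This bound is also tight (Theorems 3.1 and 4.2).

The loss bounds are informative when an optimal acquisition has covering cost much smaller than its separation. They concern worst-case approximability: the constants are large, and we report no experiments.

## 2 PRELIMINARIES

This section fixes the notation and the two ways in which we measure an algorithm.

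**Data and Labels.** An instance consists of a training set $\mathcal T$, an evaluation set $\mathcal E$, a data pool $\mathcal D$, and a budget $B$. The disjoint union $X$ of the three sets has $n$ samples and carries a metric $d$ of diameter $\Delta$. Distinct samples may be at distance zero. Distances are rational inputs. Euclidean distances can be rounded up to a common fine grid, which preserves the triangle inequality.

Each sample $x$ has a known label $\mathcal M(x)$, one of $C\ge2$ possibilities, and every label occurs in $\mathcal T$. As in the definition of confidence improvement in [15], the same labeling is used before and after the purchase. Changes caused by retraining are not modeled. For $Z\subseteq X$, let $Z_c$ be the samples of $Z$ with label $c$.

**Model Confidence.** For $S\subseteq\mathcal D$ and $e\in\mathcal E$, put

$$G_S(e)=d\big(e,(\mathcal T\cup S)_{\mathcal M(e)}\big),\qquad \bar G_S(e)=\min_{c\ne\mathcal M(e)}d\big(e,(\mathcal T\cup S)_c\big),$$

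$$\Gamma(S)=\sum_{e\in\mathcal E}G_S(e),\qquad A(S)=\sum_{e\in\mathcal E}\bar G_S(e),\qquad \operatorname{conf}(S)=\frac{A(S)-\Gamma(S)}2 .$$

A set $S$ is *feasible* if $|S|\le B$. Fix any feasible $S^*$ of maximum confidence, and write $A^*=A(S^*)$ and $\Gamma^*=\Gamma(S^*)$. Let $\Gamma_B\le\Gamma^*$ be the least covering cost of a feasible set.

*Definition 2.1.* **Regret**. The regret of a feasible set $S$ is $\operatorname{conf}(S^*)-\operatorname{conf}(S)$.

The baseline $\operatorname{conf}(\emptyset)$ cancels, so regret is also the loss in the *ultimate model confidence improvement* of [15].

*Definition 2.2.* **$(\alpha,\beta)$-Algorithm**. For $g\ge\Gamma_B$, let $A_g$ be the largest separation of a feasible set with covering cost at most $g$. Given such a $g$, an $(\alpha,\beta)$-algorithm returns a random feasible $S$ with $\mathbb E A(S)\ge\alpha A_g$ and $\mathbb E\Gamma(S)\le\beta g$.

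**Nets.** We use the filtering step of Charikar et al. [5]. Given $f:X\to[0,\infty)$ and $K\ge1$, scan $X$ in nondecreasing order of $f$, and keep $x$ if its distance to every kept sample exceeds $Kf(x)$. The result $U$ is an *$(f,K)$-net* and has two properties:

- Distinct $u,v\in U$ satisfy $d(u,v)>K\max\{f(u),f(v)\}$.
- Every $x\in X$ has a *representative* $u\in U$ with $d(x,u)\le Kf(x)$ and $f(u)\le f(x)$.

## 3 THE LIMITS OF EFFICIENT ACQUISITION

We begin with the two lower bounds that the later sections match.

### 3.1 Two Labels

**Theorem 3.1.** *There is a constant $c_0>0$ such that the following holds for every integer $j\ge1$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. No randomized polynomial-time algorithm has expected regret at most $c_0\sqrt{A^*\Gamma^*}$ on all two-label Euclidean instances, of unrestricted dimension, with $18j^4\le A^*/\Gamma^*\le45j^4$. The same holds for the bound $c_0\sqrt{\Delta|\mathcal E|\Gamma^*}$.*

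*Proof.* Maximum Cut is APX-hard on cubic graphs [1]. Thus, for some $\gamma>0$, it is NP-hard to find a cut within $\gamma v$ edges of the maximum in a cubic graph with $v$ vertices.

Given such a graph, set $W=j^2$, $t=1/(9j^2)$ and $B=v$. Take orthonormal vectors $a_i,b_i$ for the vertices $i$. Let $p$ have coordinates $t$ and $1/(3j)$ in two further directions, so that $\|p\|^2=t+t^2$. The samples are as follows.

1. Label 0 has the training sample $p$, the evaluation samples $a_i$, and the pool samples $s_i^\pm=a_i\pm tb_i$.
2. For each ordered pair $(i,k)$ of adjacent vertices, label 1 has one training sample and $W$ evaluation samples at $o_{ik}=(a_i+a_k+b_i-b_k)/2$.

Write $d_\pm=\sqrt{1\pm t+t^2}$. Since $2\le d_++d_-\le2.02$, we have $1/10\le W(d_+-d_-)\le1/9$. Computing the distances gives:

- $G_S(o_{ik})=0$ and $\bar G_S(a_i)=1$.
- $G_S(a_i)=t$ if $S$ contains $s_i^+$ or $s_i^-$, and $G_S(a_i)=d_+$ otherwise.
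- $\bar G_S(o_{ik})=d_-$ if $S$ contains $s_i^+$ or $s_k^-$, and $\bar G_S(o_{ik})=d_+$ otherwise.

If $S$ contains neither sample of vertex $i$, adding one lowers $\Gamma$ by at least $8/9$ and lowers $A$ by at most $1/3$. If it contains both, deleting one does no harm. Hence any $S$ can be converted, without loss, into a set with exactly one sample per vertex, and $S^*$ has this form.

The signs of such a set define a cut. If the cut has $x$ edges, then

$$\Gamma=vt,\qquad A=v+3vWd_-+xW(d_+-d_-).$$

In particular $2vW\le A^*\le5vW$, which gives the stated range of $A^*/\Gamma^*$. Also $\Delta\le2.02$ and $|\mathcal E|\le4vW$, so $A^*\Gamma^*\le\Delta|\mathcal E|\Gamma^*\le v^2$.

Each missing cut edge costs at least $1/20$ in confidence. By Markov's inequality, expected regret at most $c_0v$ yields a cut within $40c_0v$ of the maximum with probability at least $1/2$. Take $c_0=\gamma/40$. □

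### 3.2 Many Labels

With many labels, even a large allowance on the covering cost does not let an algorithm retain a constant fraction of the separation.

**Theorem 3.2.** *Fix $0<\gamma<1/2$ and $b\ge0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is no polynomial-time $(C^{-1/2+\gamma},C^b)$-algorithm when $C$ is part of the input, even on the real line.*

*Proof.* For every $\eta>0$, it is NP-hard to approximate Maximum Independent Set within $v^{1-\eta}$ on graphs with $v$ vertices [23]. Take a graph with vertices $1,\dots,v$ and edges $1,\dots,m$, where $m\ge1$. Use the labels $0$, $\bot$, and one label per edge, so that $C=m+2\le v^2$. Set

$$B=m,\qquad g=m(3v+2),\qquad W=\lceil C^bg\rceil+v+4m,\qquad F=Wv+v+4m .$$

The samples are as follows.

1. For each vertex $i$, place one training sample and $W$ evaluation samples of label $0$ at $3i$. Place a training sample of label $\bot$ at $3i+1$.
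2. For each edge $f$, place an evaluation sample of label $f$ at $-f/m$ and a training sample of label $f$ at $-F-f$. For each endpoint $i$ of $f$, place a pool sample of label $f$ at $3i+f/(mW)$.

Call a vertex *free* if none of its pool samples is bought. A free vertex contributes $W$ to $A$, any other vertex contributes at most 1, and each edge contributes at most 4. Thus $A(S)\le F$.

If some edge label is not bought, then $\Gamma(S)\ge F$, and we set $I(S)=\emptyset$. Otherwise the free vertices form an independent set, which we call $I(S)$. In both cases,

$$A(S)-\Gamma(S)\le W|I(S)|+v+4m .$$

Let $I^*$ be a maximum independent set. Buying, for each edge, a sample at an endpoint outside $I^*$ gives covering cost at most $g$. Therefore $A_g\ge W|I^*|$, and the assumed algorithm achieves $\mathbb E|I(S)|\ge v^{-1+2\gamma}|I^*|-1$.

Replace an empty $I(S)$ by a single vertex. The resulting size lies in $[1,v]$ and has mean at least $v^{-1+2\gamma}|I^*|/2$. It reaches half its mean with probability at least $1/(2v)$. Repetition gives a $4v^{1-2\gamma}$-approximation, a contradiction. □

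## 4 CUT-BASED ACQUISITION

This section shows that the budget can be enforced at the end of any algorithm. It then gives a simple algorithm whose regret depends on the diameter.

### 4.1 Budget Pruning

Discarding a purchase never reduces any $\bar G_S(e)$, so only the covering cost needs attention.

**Lemma 4.1.** *Given any $S\subseteq\mathcal D$, one can find in polynomial time a feasible $S'\subseteq S$ with $\Gamma(S')\le\Gamma(S)+16\Gamma_B$.*

*Proof.* The matroid median problem asks for an independent set of facilities that minimizes the weighted sum of metric distances from clients to their nearest facilities. It has a polynomial-time 8-approximation [20].

Apply this with clients $\mathcal E$ and facilities $\mathcal T\cup\mathcal D$, calling a set independent if it has at most $B$ pool samples. Keep the distances within each label and set all other distances to $\Delta$, which gives a metric. We may include all of $\mathcal T$ in the solution, and so obtain a feasible $Q$ with $\Gamma(Q)\le8\Gamma_B$.

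Following [13], map each $z\in Q$ to a nearest sample $z'$ of the same label in $\mathcal T\cup S$. Let $S'$ consist of the images that lie in $S$. If $z\in Q$ attains $G_Q(e)$, then $d(z,z')\le G_Q(e)+G_S(e)$, and hence $G_{S'}(e)\le2G_Q(e)+G_S(e)$. This also holds when a training sample attains $G_Q(e)$. Sum over $e$. □

### 4.2 Algorithm and Analysis

Let $\nu(e)$ be a nearest sample to $e$ in $(\mathcal T\cup\mathcal D)_{\mathcal M(e)}$. As in the neighbor-based pruning of [15], we consider only these candidates. For $Z\subseteq\mathcal E$, put $S_Z=\nu(Z)\cap\mathcal D$.

**Algorithm 1** Cut-based Acquisition (CA)

1. Enumerate the distinct sets $\mathcal E_r=\{e:d(e,\nu(e))\le r\}$ for $r\ge0$.
2. For each of them, maximize $\Phi(Z)=A(S_Z)+\Delta|Z|$ over $Z\subseteq\mathcal E_r$, and prune $S_Z$ by Lemma 4.1.
3. Return the pruned set of highest confidence.

**Theorem 4.2.** *For any number of labels, CA runs in polynomial time and has regret at most $\sqrt{3\Delta|\mathcal E|\Gamma^*}+8\Gamma^*\le10\sqrt{\Delta|\mathcal E|\Gamma^*}$.*

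*Proof.* We have

$$A(\emptyset)-A(S_Z)=\sum_e\int_0^{\bar G_\emptyset(e)}\mathbf 1\big[\exists z\in Z:\ \mathcal M(z)\ne\mathcal M(e),\ d(e,\nu(z))\le\rho\big]\,d\rho .$$

This is a sum of polynomially many nonnegative charges, each incurred when $Z$ meets a specified set. Maximizing $\Phi$ is therefore a maximum-weight closure problem, which one minimum cut solves [17].

Fix $r>0$ and let $Z^*=\{e:G_{S^*}(e)\le r\}\subseteq\mathcal E_r$. Then $|\mathcal E\setminus Z^*|\le\Gamma^*/r$. Every sample of $S_{Z^*}$ is within $2r$ of a sample of the same label in $\mathcal T\cup S^*$, so $A(S_{Z^*})\ge A^*-2r|\mathcal E|$.

The maximizer $Z$ has $\Gamma(S_Z)\le r|\mathcal E|+\Delta(|\mathcal E|-|Z|)$. Hence

$$A(S_Z)-\Gamma(S_Z)\ge\Phi(Z^*)-(\Delta+r)|\mathcal E|\ge A^*-3r|\mathcal E|-\Delta\Gamma^*/r .$$

Take $r=\sqrt{\Delta\Gamma^*/(3|\mathcal E|)}$, or let $r\to0$ if $\Gamma^*=0$. Pruning adds at most $8\Gamma^*$ to the regret, and $\Gamma^*\le\Delta|\mathcal E|$. □

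CA uses one distance scale for the whole instance. When separations vary across the data, $\Delta|\mathcal E|$ can exceed $A^*$ by an arbitrary factor. The next two sections remove the diameter from the guarantee.

## 5 QUANTILE-BASED ACQUISITION

We now introduce the relaxation and the first rounding procedure. This procedure matches Theorem 3.2 and is also a component of the main algorithm.

### 5.1 Fractional Acquisitions

*Definition 5.1.* **Fractional Acquisition**. For each label $c$ and each $x\in X$, a fractional acquisition specifies the law of a random sample $N_c(x)\in(\mathcal T\cup\mathcal D)_c$ such that

$$R_c(x):=d(x,N_c(x))\le d(x,\mathcal T_c).$$

For each $e\in\mathcal E$, it also specifies a nonincreasing right-continuous step function $p_e:[0,\infty)\to[0,1]$, with jumps only at distances occurring in $X$. For all $r\ge0$ we require

$$\Pr[d(y,N_c(x))>r]\ge\Pr[R_c(y)>r]\quad\text{for all }c,x,y,\tag{1}$$

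$$p_e(r)\le\Pr[R_c(e)>r]\quad\text{for all }e\text{ and }c\ne\mathcal M(e).\tag{2}$$

Write $\mu_c(x)=\mathbb ER_c(x)$. The program $\mathrm{LP}(g)$ is

$$\text{maximize }\sum_e\int_0^\infty p_e(r)\,dr\quad\text{subject to}\quad\sum_e\mu_{\mathcal M(e)}(e)\le g .$$

It is a linear program of polynomial size. Any $S$ gives a fractional acquisition, by taking $N_c(x)$ to be a nearest sample to $x$ in $(\mathcal T\cup S)_c$ and $p_e(r)=\mathbf 1[r<\bar G_S(e)]$. The optimum is therefore at least $A_g$.

### 5.2 Candidate Pairs

Fix a fractional acquisition and $\theta\in(0,1]$. Define

$$q_c(x)=\min\{r\ge0:\Pr[R_c(x)\le r]\ge\theta\},\qquad h_\theta(e)=\min_{c\ne\mathcal M(e)}q_c(e).$$

Then $h_\theta(e)\le\bar G_\emptyset(e)$, and the integral of $q_c(x)$ over $\theta$ is $\mu_c(x)$. By (2),

$$\theta>1-p_e(r)\ \Longrightarrow\ h_\theta(e)>r .\tag{3}$$

**Lemma 5.2.** *Each $q_c$ is 1-Lipschitz. For all $x,y\in X$, some $z\in(\mathcal T\cup\mathcal D)_c$ satisfies $d(x,z)\le q_c(x)$ and $d(y,z)\ge q_c(y)$.*

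*Proof.* The event $R_c(x)\le q_c(x)$ has probability at least $\theta$ and implies $d(y,N_c(x))\le q_c(x)+d(x,y)$. By (1), $q_c(y)\le q_c(x)+d(x,y)$.

Constraint (1) also gives $\Pr[d(y,N_c(x))<q_c(y)]\le\Pr[R_c(y)<q_c(y)]<\theta$. So some value of $N_c(x)$ satisfies both inequalities. □

For each label $c$, take a $(q_c,8)$-net. For each net sample $u$, let $s=q_c(u)$. Choose $z\in(\mathcal T\cup\mathcal D)_c$ within distance $s$ of $u$. Then use Lemma 5.2 to choose another such sample $z'$ with $d(z,z')\ge q_c(z)$, allowing $z'=z$ when $s=0$.

We call $(z,z')$ a *pair* of label $c$ and *size* $s$. Endpoints of different pairs are treated as different objects.

**Lemma 5.3.** *The pairs have the following properties.*

*(a) A pair of label $c$ and size $s$ has $s/2\le d(z,z')\le2s$, and $q_c\le2s$ at both endpoints.*

*(b) For $x\in X$ and $t>0$, at most $C$ pairs of size at least $t$ have an endpoint within $3t$ of $x$.*

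*(c) For every $x$ and $c$, some pair of label $c$ has both endpoints within $9q_c(x)$ of $x$.*

*Proof.* For (a), suppose $q_c(z)<s/2$. The representative of $z$ then differs from $u$ and lies within $s+8q_c(z)<5s$ of $u$, contrary to the net property. Thus $d(z,z')\ge q_c(z)\ge s/2$. The upper bounds follow from the triangle inequality and Lemma 5.2.

For (b), two such pairs with the same label and sizes $s,s'$ would have net samples within $s+6t+s'\le8\max\{s,s'\}$ of each other, which is impossible.

For (c), use the pair of the representative of $x$. □

### 5.3 Choosing the Endpoints

Selecting one endpoint of every pair controls the covering cost. Independent choices might leave the neighborhood of an evaluation sample empty with probability only $2^{1-C}$. A coloring argument does much better. Put

$$L=\lceil\log_2(8C)\rceil,\qquad\Lambda=2000L\lceil\sqrt C\rceil .$$

**Lemma 5.4 (Quantile rounding).** *One can sample in polynomial time a set $S\subseteq\mathcal D$ such that, for all $e\in\mathcal E$ and $\tau\in(0,\infty]$,*

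$$G_S(e)\le9q_{\mathcal M(e)}(e),\qquad\mathbb E\min\{\bar G_S(e),\tau\}\ge\frac{\min\{h_\theta(e),\tau\}}\Lambda .$$

*Proof.* We cluster the endpoints, color the clusters, and avoid one color.

*Clustering.* By one fair coin flip, let $H(x)$ be either the smallest or the second smallest entry of $(q_1(x),\dots,q_C(x))$, using the same choice for all $x$. Both functions are 1-Lipschitz. Call an endpoint $z$ of a pair of size $s$ *active* if $0<H(z)\le3s$.

Process the active endpoints $y$ in a fixed order. As in [16], draw independent levels $J_y\in\{1,\dots,L\}$ with $\Pr[J_y\ge j]=2^{1-j}$. The cluster of $y$ consists of the active endpoints within $J_yH(y)/(20L)$ of $y$ that lie in no earlier cluster.

Suppose this cluster contains an endpoint $z$ of a pair of size $s$. Then $H(y)\le\frac{20}{19}H(z)\le\frac{60}{19}s$, so

$$\text{the cluster has diameter at most }H(y)/10<s/2.\tag{4}$$

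By Lemma 5.3(a), no cluster contains both endpoints of a pair.

*Coloring.* Join two clusters if some pair has an endpoint in each. Let one such pair represent the edge and give the edge its size. Put $b=\lfloor\sqrt{2C}\rfloor+1$. We claim that every nonempty subgraph has a vertex of degree less than $2b$.

Suppose some subgraph has none. For each of its vertices $w$, let $t(w)>0$ be the $b$-th smallest size of an incident edge in the subgraph. Choose $w_0$ minimizing this value, and write $t=t(w_0)$.

The cluster $w_0$ has $b$ neighbors joined to it by edges of size at most $t$. By (4) and Lemma 5.3(a), all members of these neighbors lie within $t/2+2t+t/2=3t$ of any fixed member of $w_0$. Each of these neighbors $w$ has at least $b$ incident edges of size at least $t(w)\ge t$. This gives at least $b^2/2>C$ distinct pairs, contradicting Lemma 5.3(b).

Greedy coloring therefore needs at most $2b\le5\sqrt C$ colors. Choose one color uniformly at random. From each pair, select an endpoint that is not in a cluster of that color, which is possible because the coloring is proper. Let $S$ consist of the selected pool samples. Lemma 5.3(c) gives the bound on $G_S(e)$.

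*Separation.* Fix $e$ with $h=h_\theta(e)>0$. With probability at least $1/2$ we have $H(e)=h$, and we condition on this. Let $a=h/(50L)$, and let $Z$ be the set of active endpoints within $a$ of $e$.

Every endpoint $z$ within $a$ of $e$ whose label $c$ differs from $\mathcal M(e)$ belongs to $Z$. Indeed, its size satisfies $2s\ge q_c(z)\ge h-a$, and so $0<h-a\le H(z)\le h+a\le3s$. Consequently $\bar G_S(e)\ge a$ whenever no member of $Z$ is selected. We may assume $Z\ne\emptyset$.

If the largest possible ball of an active endpoint $y$ meets $Z$, then $d(e,y)\le(h+d(e,y))/20+a$, so $d(e,y)\le h/10$. Hence $H(y)\ge0.9h$, and the pair of $y$ has size at least $0.3h$. By Lemma 5.3(b), there are at most $2C$ such endpoints $y$.

For each of them, let $j_y$ be the least level at which its ball meets $Z$. One more level increases the radius by $H(y)/(20L)\ge2a$, and so captures all of $Z$.

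Consider the first $y$ with $J_y\ge j_y$, which exists because every active endpoint is clustered. The probability that it has $j_y=L$ is at most $2C\cdot2^{1-L}\le1/2$. Given that a particular $y$ with $j_y<L$ is first, we have $J_y>j_y$ with probability $1/2$. Thus $Z$ lies in one cluster with probability at least $1/4$.

That cluster has the avoided color with probability at least $1/(5\sqrt C)$. Including the initial coin flip,

$$\Pr\big[\bar G_S(e)\ge h/(50L)\big]\ge\frac1{40\sqrt C},$$

which proves the lemma. □

### 5.4 Algorithm and Analysis

**Algorithm 2** Quantile-based Acquisition (QA), given $g$

1. Solve $\mathrm{LP}(g)$.
2. Draw $\theta$ uniformly from $(0,1]$ and apply quantile rounding.
3. Prune the result by Lemma 4.1.

**Theorem 5.5.** *For any number of labels, QA is a polynomial-time $(1/\Lambda,25)$-algorithm, where $\Lambda=O(\sqrt C\log C)$.*

*Proof.* By (3), $\mathbb Eh_\theta(e)\ge\int_0^\infty p_e(r)\,dr$. Before pruning, Lemma 5.4 therefore gives expected separation at least $A_g/\Lambda$ and expected covering cost at most $9g$. Pruning does not reduce the former and adds at most $16g$ to the latter. □

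## 6 ANCHOR-BASED ACQUISITION

For a fixed number of labels, we now raise the retained fraction of the separation from $1/\Lambda$ to $1-\varepsilon$.

### 6.1 Coordinating the Labels

We strengthen the relaxation in the manner of Sherali and Adams [19]. For every tuple $\mathbf x=(x_1,\dots,x_C)\in X^C$, introduce a joint law $\pi_{\mathbf x}$ for $(N_1(x_1),\dots,N_C(x_C))$, with the marginals of Definition 5.1. Whenever two tuples agree on a set of coordinates, their laws must have the same marginal on that set. We also require

$$p_e(r)\le\Pr_{\pi_{\mathbf x}}\big[d(e,N_c(x_c))>r\text{ for all }c\ne\mathcal M(e)\big]\quad\text{for all }e,\mathbf x,r.\tag{5}$$

Call the resulting program $\mathrm{LP}^+(g)$. It has size $n^{O(C)}$. The fractional acquisition defined by a set $S$ satisfies the new constraints, so the optimum is still at least $A_g$.

Fix a solution and $\delta\in(0,1)$, and set

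$$k=3C/\delta,\qquad K=4Ck .$$

For each label $c$, let $U_c$ be a $(\mu_c,K)$-net. Its members are the *anchors* of label $c$. Anchors of different labels are treated as different objects, and we write $\mu(u)=\mu_c(u)$ for $u\in U_c$. Two anchors are *linked* if

$$d(u,v)\le k\big(\mu(u)+\mu(v)\big).$$

**Lemma 6.1.** *In any set of anchors that is connected by links, an anchor of maximum $\mu$ is the only one with its label.*

*Proof.* Suppose that $u$ has maximum $\mu$ and that $v\ne u$ has the same label. Take a simple path of links from $u$ to $v$ within the set, and let $\ell$ be the sum of the distances along it. Then $\ell\ge d(u,v)>K\mu(u)$.

List the anchors of any one label on the path in order, as $w_1,\dots,w_j$. For $i<j$ we have $\mu(w_i)<d(w_i,w_{i+1})/K$, and these distances sum to at most $\ell$. Also $\mu(w_j)\le\mu(u)<\ell/K$. The total of $\mu$ over the path is therefore less than $2C\ell/K$.

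By the definition of a link, $\ell$ is at most $2k$ times this total. Thus $\ell<4Ck\ell/K=\ell$, a contradiction. □

In each connected component, make an anchor of maximum $\mu$ the root. Delete it, and attach as subtrees the trees built recursively from the remaining components. By Lemma 6.1, the labels along any path from a root are distinct. Linked anchors stay in one component until one of them is deleted, so one is an ancestor of the other. Hence every set of pairwise linked anchors lies on one path from a root.

The relaxation prescribes consistent joint laws for all these paths. *Anchor rounding* uses them in two steps.

1. Working down the forest, draw a *proposal* $z(u)$ for each $u\in U_c$ from the law of $N_c(u)$ conditioned on the proposals of its ancestors. Put $r(u)=d(u,z(u))$.
2. Keep $u\in U_c$ if
$$r(u)\le r(v)+d(u,v)/K\quad\text{for all }v\in U_c.\tag{6}$$
Let $P_c$ be the set of proposals of the kept anchors of label $c$, and output $S=\mathcal D\cap\bigcup_cP_c$.

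By induction, the proposals on each path from a root have the prescribed joint law. The same is then true of any set of pairwise linked anchors. In particular, $\mathbb Er(u)=\mu(u)$.

### 6.2 Bounding Anchor Rounding

**Lemma 6.2.** *For every $e\in\mathcal E$ and $\tau\in(0,\infty]$, anchor rounding satisfies*

$$\mathbb EG_S(e)\le2K\mu_{\mathcal M(e)}(e),\qquad\mathbb E\min\{\bar G_S(e),\tau\}\ge\int_0^\tau\big(p_e(r)-\delta\big)_+\,dr .$$

*Proof.* Let $c=\mathcal M(e)$ and let $v\in U_c$ be the representative of $e$. Choose $u\in U_c$ minimizing $r(u)+d(u,v)/K$. By the triangle inequality, $u$ satisfies (6). Moreover,

$$d(v,z(u))\le K\big(r(u)+d(u,v)/K\big)\le Kr(v).$$

Thus $G_S(e)\le K\mu_c(e)+Kr(v)$. Since $\mu(v)\le\mu_c(e)$, the first bound follows.

For the second bound, let $u_c$ be an anchor of label $c$ nearest to $e$, for each $c$, and put $Y_c=d(e,z(u_c))$.

*Step 1: only the nearest anchor of each label matters.* We find $\eta_c\ge0$ with

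$$d(e,P_c)\ge(1-\eta_c)Y_c,\qquad\mathbb E\eta_c\le6/K.\tag{7}$$

If $|U_c|=1$, take $\eta_c=0$. Otherwise let $\rho=d(e,U_c\setminus\{u_c\})$. The net property gives $2\rho>K\mu(u_c)$, so $a=r(u_c)/\rho$ has mean at most $2/K$.

A kept anchor $u\ne u_c$ of label $c$ has $d(u,u_c)\le2d(e,u)$. Applying (6) with $v=u_c$ gives

$$d(e,z(u))\ge d(e,u)-r(u)\ge(1-2/K)\,d(e,u)-r(u_c)\ge(1-2/K-a)\rho .$$

Take $\eta_c=2a+2/K$. If $\eta_c\ge1$, the inequality in (7) is trivial. Otherwise it follows from $Y_c\le(1+a)\rho$ and $(1-\eta_c)(1+a)\le1-2/K-a$.

*Step 2: these anchors nearly follow the prescribed joint law.* Call $c$ *near* if $d(e,u_c)\le k\mu(u_c)$. The anchors $u_c$ of the near labels are pairwise linked. Their proposals therefore have the corresponding marginal of $\pi_{\mathbf u}$, where $\mathbf u=(u_1,\dots,u_C)$.

For the analysis only, extend these proposals by conditional sampling to a vector $(z'_1,\dots,z'_C)$ with law $\pi_{\mathbf u}$. Put $Y'_c=d(e,z'_c)$. We find $\zeta_c\ge0$ with

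$$Y_c\ge(1-\zeta_c)Y'_c,\qquad\mathbb E\zeta_c\le2/k.\tag{8}$$

For a near label, take $\zeta_c=0$. For any other label, put $\rho'=d(e,u_c)>k\mu(u_c)$, $b=r(u_c)/\rho'$ and $b'=d(u_c,z'_c)/\rho'$. Both $b$ and $b'$ have mean at most $1/k$. We have $Y_c\ge(1-b)\rho'$ and $Y'_c\le(1+b')\rho'$, so $\zeta_c=b+b'$ satisfies (8), by the same calculation as in Step 1.

*Step 3: combining the errors.* Let $\xi=\sum_c(\eta_c+\zeta_c)$ and $Y'=\min_{c\ne\mathcal M(e)}Y'_c$. By (7) and (8),

$$\min_{c\ne\mathcal M(e)}d(e,P_c)\ge(1-\xi)_+Y',\qquad\mathbb E\xi\le\frac{3}{2k}+\frac{2C}k\le\delta .$$

Let $\sigma=\min\{\tau,\sup\{r:p_e(r)>\delta\}\}$, with $\sup\emptyset=0$. By (2), $\sigma\le\bar G_\emptyset(e)$, so the training samples do not affect $\min\{\bar G_S(e),\sigma\}$. Hence

$$\min\{\bar G_S(e),\tau\}\ge\min\{Y',\sigma\}-\xi\sigma .$$

By (5), $\Pr[Y'>r]\ge p_e(r)$. Taking expectations gives the lower bound $\int_0^\sigma(p_e(r)-\delta)\,dr$. This equals the claimed integral because $p_e$ is nonincreasing. □

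### 6.3 Algorithm and Analysis

Lemma 6.2 omits $\int\min\{p_e(r),\delta\}\,dr$. This can be the entire fractional separation of $e$, if that separation is very large with very small probability. The top $\delta$ fraction of quantiles accounts for exactly this term. We run quantile rounding on that range with probability $\Lambda\delta$, which cancels its loss of a factor $\Lambda$.

**Algorithm 3** Anchor-based Acquisition (AA), given $g$ and $\varepsilon\in(0,1]$

1. Solve $\mathrm{LP}^+(g)$ and set $\delta=\varepsilon/\Lambda$.
2. With probability $1-\varepsilon$, apply anchor rounding.
3. Otherwise, draw $\theta$ uniformly from $(1-\delta,1]$ and apply quantile rounding.
4. Prune the result by Lemma 4.1.

Put $\lambda=27C^2\Lambda=O(C^{5/2}\log C)$.

**Theorem 6.3.** *In every metric space, AA is a $(1-\varepsilon,\lambda/\varepsilon)$-algorithm. Its running time is $n^{O(C)}$ times a polynomial in the input length.*

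*Proof.* In line 3, (3) gives $\Pr[h_\theta(e)>r]\ge\min\{1,p_e(r)/\delta\}$. By Lemmas 5.4 and 6.2, for every $e$ and $\tau$,

$$\begin{aligned}\mathbb E\min\{\bar G_S(e),\tau\}&\ge(1-\varepsilon)\int_0^\tau(p_e(r)-\delta)_+\,dr+\frac\varepsilon\Lambda\int_0^\tau\min\{1,p_e(r)/\delta\}\,dr\\&\ge(1-\varepsilon)\int_0^\tau p_e(r)\,dr .\end{aligned}\tag{9}$$

Pruning preserves this inequality. Taking $\tau=\infty$ and summing over $e$ gives $\mathbb EA(S)\ge(1-\varepsilon)A_g$.

Line 2 has expected covering cost at most $2Kg=24C^2\Lambda g/\varepsilon$. In line 3 we have $\mathbb Eq_c(e)\le\mu_c(e)/\delta$, so this line contributes at most $\varepsilon\cdot9g/\delta=9\Lambda g$. Pruning adds at most $16g$. The total is at most $\lambda g/\varepsilon$, since $9\Lambda+16\le3C^2\Lambda$.

The running time is that of solving $\mathrm{LP}^+(g)$ and reading conditional laws from its solution, plus polynomial work. □

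Balancing the two losses gives the main result.

**Theorem 6.4.** *For every fixed $C$, there is a randomized polynomial-time algorithm that, in every metric space, returns a feasible set with expected regret at most*

$$2\sqrt{\lambda A^*\Gamma^*}+2\lambda\Gamma^* .$$

*Proof.* If all distances are zero, there is nothing to prove. Otherwise let $d_0$ be the least positive distance. Run CA. Also run AA for every $g=2^id_0\le2n\Delta$ for which the program is feasible and every $\varepsilon=2^{-j}\ge\sqrt{d_0/(n\Delta)}$, where $i,j\ge0$ are integers. Return the set of highest confidence. The number of runs is polynomial in the input length.

If $\Gamma^*=0$, CA has zero regret. Otherwise some tested $g$ lies in $[\Gamma^*,2\Gamma^*]$. For this $g$, Theorem 6.3 bounds the expected regret by

$$\varepsilon A^*/2+\lambda\Gamma^*/\varepsilon .$$

If $A^*\le\lambda\Gamma^*$, use $\varepsilon=1$. Otherwise use a tested $\varepsilon$ between $\sqrt{\lambda\Gamma^*/A^*}$ and twice that value. □

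Regret is nonnegative, so the best of $\ell$ independent runs is within twice this bound with probability at least $1-2^{-\ell}$.

When $\kappa=A^*/\Gamma^*\ge2$, we have $\operatorname{conf}(S^*)\ge A^*/4$. For fixed $C$, the approximation ratio for the final confidence is then $1-O(\kappa^{-1/2})$. Theorem 3.1 extends to any fixed $C$ in its $\sqrt{A^*\Gamma^*}$ form, by adding distant training samples with new labels. Thus, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, this rate is optimal, and the factor $O(1/\varepsilon)$ in Theorem 6.3 cannot be replaced by $o(1/\varepsilon)$.

### 6.4 Accuracy and Weights

Li et al. [15] ask how to protect accuracy while acquiring for confidence from an arbitrary pool. Inequality (9) gives a partial answer for the nearest-neighbor rule on $\mathcal E$. Take $\mathcal M$ to be the true labeling, and count $e$ as an error if $\bar G_S(e)\le G_S(e)$.

**Corollary 6.5.** *Given $g$, $\tau>0$ and $m$, suppose that a feasible set $S^\circ$ has $\Gamma(S^\circ)\le g$ and has $\bar G_{S^\circ}(e)\ge\tau$ for all but $m$ evaluation samples. In the time of Theorem 6.3, and without knowing $S^\circ$, one can sample a feasible $S$ with*

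$$\mathbb EA(S)\ge(1-\varepsilon)A(S^\circ),\qquad\mathbb E\Gamma(S)\le\frac{\lambda g}\varepsilon,\qquad\mathbb E[\text{errors}]\le m+\varepsilon|\mathcal E|+\frac{\lambda g}{\varepsilon\tau}.$$

*Proof.* Add the constraint $\sum_e\int_0^\tau p_e(r)\,dr\ge\tau(|\mathcal E|-m)$ to $\mathrm{LP}^+(g)$. The set $S^\circ$ satisfies it, so the first two bounds follow as before. The error indicator of $e$ is at most $1-\min\{\bar G_S(e),\tau\}/\tau+G_S(e)/\tau$. Sum over $e$ and apply (9). □

The rounding bounds hold sample by sample, and matroid median allows client weights. Theorem 6.3 therefore also holds with separate nonnegative rational weights on the terms of $A$ and of $\Gamma$.

This covers metric $p$-median with positive and negative client weights, when between one and $p$ facilities may be opened. Give label 0 to the facilities and the positive clients. Give label 1 to the negative clients and one dummy training sample. Count only positive clients in $\Gamma$ and only negative clients in $A$. Trying each facility as $\mathcal T_0$, with $B=p-1$, and guessing $g$ yields

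$$\mathbb E[A(S)-\Gamma(S)]\ge(1-\varepsilon)A(S^\circ)-O(1/\varepsilon)\,\Gamma(S^\circ)$$

for every solution $S^\circ$, in polynomial time.

## 7 RELATED WORK

**Data Acquisition.** Li et al. study budgeted acquisition for accuracy in [14] and for confidence in [15]. The latter is the closest earlier work and the source of our problem. Wei et al. [22] select data for nearest-neighbor classifiers through a submodular facility-location objective. Confidence improvement is a difference of two submodular functions, a class for which Iyer and Bilmes [12] give local methods and general inapproximability results. Our guarantees rely on the metric that the two functions share.

**Model Confidence.** The measure is the fast separation of Chouraqui et al. [7]. With true labels it is the hypothesis margin used by Crammer et al. [8] to analyze learning vector quantization. These works concern calibration and generalization rather than the approximability of budgeted selection.

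**Prototype Selection.** Gottlieb et al. [10] and Flores-Velazco and Mount [9] find small subsets that preserve nearest-neighbor decisions, with size bounds that depend on the doubling dimension. Bien and Tibshirani [2] use a set-cover formulation that penalizes covering samples of other labels. None of these objectives is the total margin under a budget.

**Facility Location.** Charikar and Li [6] and Harris et al. [11] round median and center relaxations with per-client upper bounds on distances. Our rounding also bounds distances from below, within a factor $1-\varepsilon$ in expectation. Medians with positive and negative weights have exact algorithms in special cases on cacti and trees [3, 4], and a related semi-obnoxious model has been treated by integer programming [18]. We know of no earlier guarantee comparable to Theorem 6.3 in general metrics.

**Rounding Techniques.** Several tools used here are established: filtering [5], projection onto a second solution [13], clustering with geometric radii [16], and conditional sampling from consistent local laws along a tree [19, 21]. To our knowledge, the coloring bound in Lemma 5.4, the depth bound in Lemma 6.1, the use of the filter (6), and the combination (9) are new.

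## 8 CONCLUSION

With known, fixed labels and unrestricted dimension, the approximability of confidence-oriented acquisition is governed by two square roots, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For a fixed number of labels and large $A^*/\Gamma^*$, the best worst-case regret achievable in polynomial time is $\Theta(\sqrt{A^*\Gamma^*})$. For an unbounded number $C$ of labels, the fraction of the separation that can be retained at a constant multiple of the covering cost is $C^{-1/2}$, up to lower-order factors. It remains open whether the running time $n^{O(C)}$ can be reduced to $f(C)\,n^{O(1)}$, and whether similar guarantees hold when retraining changes the labels.

## REFERENCES

[1] Paola Alimonti and Viggo Kann. 2000. Some APX-completeness results for cubic graphs. *Theoretical Computer Science* 237, 123–134.

[2] Jacob Bien and Robert Tibshirani. 2011. Prototype selection for interpretable classification. *Annals of Applied Statistics* 5, 4, 2403–2424.

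[3] Rainer E. Burkard, Eranda Çela, and Helidon Dollani. 2000. 2-Medians in trees with pos/neg weights. *Discrete Applied Mathematics* 105, 51–71.

[4] Rainer E. Burkard and Jakob Krarup. 1998. A linear algorithm for the pos/neg-weighted 1-median problem on a cactus. *Computing* 60, 193–215.

[5] Moses Charikar, Sudipto Guha, Éva Tardos, and David B. Shmoys. 2002. A constant-factor approximation algorithm for the k-median problem. *Journal of Computer and System Sciences* 65, 1, 129–149.

[6] Moses Charikar and Shi Li. 2012. A dependent LP-rounding approach for the k-median problem. In *ICALP*.

[7] Gabriella Chouraqui, Liron Cohen, Gil Einziger, and Liel Leman. 2022. A geometric method for improved uncertainty estimation in real-time. In *UAI*, 422–432.

[8] Koby Crammer, Ran Gilad-Bachrach, Amir Navot, and Naftali Tishby. 2002. Margin analysis of the LVQ algorithm. In *NIPS*.

[9] Alejandro Flores-Velazco and David M. Mount. 2020. Coresets for the nearest-neighbor rule. In *ESA*. arXiv:2002.06650.

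[10] Lee-Ad Gottlieb, Aryeh Kontorovich, and Pinhas Nisnevitch. 2014. Near-optimal sample compression for nearest neighbors. In *NIPS*, 370–378.

[11] David G. Harris, Shi Li, Thomas Pensyl, Aravind Srinivasan, and Khoa Trinh. 2018. Approximation algorithms for stochastic clustering. In *NeurIPS*. arXiv:1809.02271.

[12] Rishabh Iyer and Jeff Bilmes. 2012. Algorithms for approximate minimization of the difference between submodular functions, with applications. In *UAI*.

[13] Kamal Jain and Vijay V. Vazirani. 2001. Approximation algorithms for metric facility location and k-median problems using the primal-dual schema and Lagrangian relaxation. *Journal of the ACM* 48, 2, 274–296.

[14] Yifan Li, Xiaohui Yu, and Nick Koudas. 2021. Data acquisition for improving machine learning models. *Proc. VLDB Endow.* 14, 10, 1832–1844.

[15] Yifan Li, Xiaohui Yu, and Nick Koudas. 2024. Data acquisition for improving model confidence. *Proc. ACM Manag. Data* 2, 3, Article 131.

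[16] Nathan Linial and Michael Saks. 1993. Low diameter graph decompositions. *Combinatorica* 13, 4, 441–454.

[17] Jean-Claude Picard. 1976. Maximal closure of a graph and applications to combinatorial problems. *Management Science* 22, 11, 1268–1272.

[18] Nikolaos Ploskas and Kostas Stergiou. 2022. Integer programming models for the semi-obnoxious p-median problem. arXiv:2207.05590.

[19] Hanif D. Sherali and Warren P. Adams. 1990. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics* 3, 3, 411–430.

[20] Chaitanya Swamy. 2016. Improved approximation algorithms for matroid and knapsack median problems and applications. *ACM Transactions on Algorithms* 12, 4. arXiv:1310.7834.

[21] Martin J. Wainwright and Michael I. Jordan. 2004. Treewidth-based conditions for exactness of the Sherali-Adams and Lasserre relaxations. Technical Report 671, Department of Statistics, UC Berkeley.

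[22] Kai Wei, Rishabh Iyer, and Jeff Bilmes. 2015. Submodularity in data subset selection and active learning. In *ICML*.

[23] David Zuckerman. 2007. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing* 3, 103–128.
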